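# The Exact Minimax Constant for a Sobolev Density at a Point, and the Second-Order Term for $p=2$, $m\ge 2$

Claude

*Autonomous unpublished manuscript*

Let $R_n$ be the minimax mean square error for estimating a density at a point from $n$ independent observations, over all densities on the line with $\|f^{(m)}\|_p\le M$. Put $\phi=(2m-2/p)/(2m+1-2/p)$. For every integer $m\ge1$ and every $1\le p\le\infty$, other than $m=p=1$, it is proved that $n^{\phi}R_n$ has a finite positive limit $D$. The limit is expressed through minimax risks in white noise, which are not evaluated in closed form. For $p=2$ and $m\ge2$ the next term is also found: $R_n=Dn^{-\phi}-a_*^2/n+o(1/n)$, where $a_*$ is $[(2m-1)/(4m)]^{1/(2m+1)}$ times the greatest height of a density in the class.

## 1. Introduction

Fix an integer $m\ge1$, an index $1\le p\le\infty$ and a number $M>0$. Denote by $W_p^{(m)}(M)$ the set of functions on the line with $f^{(m-1)}$ locally absolutely continuous and $\|f^{(m)}\|_p\le M$. For $n$ independent observations from a density $f$, put

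$$R_n=R_n(M)=\inf_{\hat f_n}\ \sup_f\ E_f(\hat f_n-f(0))^2,$$

where the infimum is over all estimates and the supremum is over all densities in $W_p^{(m)}(M)$. Let

$$s=m-1/p,\qquad \phi=2s/(2s+1).$$

We assume $s>0$, which excludes only $m=p=1$.

Wahba [16] proved that $R_n=O(n^{-\phi})$. Adapting an argument of Farrell [6], she also obtained a lower bound for infinitely many $n$, with $p+\varepsilon$ in place of $p$ in the exponent.

The rate $n^{-\phi}$ has since been shown to be exact, and attention has turned to the constant. Sacks and Ylvisaker [14] found optimal kernels for related classes, Sacks and Strawderman [13] showed that minimax linear estimates can be improved, and Brown and Farrell [1] gave numerical lower bounds. The closest result to ours is that of Donoho and Liu [4]. Under a local $\mathscr L_p$ constraint on $f^{(m)}$, their upper and lower bounds differ asymptotically by less than 25 percent. The rescaling which links pointwise density estimation to white noise is due to Low [11] and to Donoho and Low [5].

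Exact constants are known for other criteria, such as the supremum norm [7] and adaptive pointwise risk [2], where the rate contains a logarithm. For pointwise mean square error in Hölder regression, Young [17] obtains the constant when the dimension tends to infinity, with a gap remaining in fixed dimension.

This paper has two aims. The first is to close the gap between the upper and lower bounds on Wahba's classes, with no further assumption on the density. We prove that $n^\phi R_n\to D$ and identify $D$. Let $A$ be the supremum of $f(0)$ over the densities in the class. For $p>1$,

$$D=\kappa A^{\phi}M^{2-2\phi}\left[(\phi/2)^{s/(s+1)}(1-\phi/2)\right]^{2/(p(2s+1))},\tag{1.1}$$

where $\kappa=\kappa_{m,p}$ is the minimax risk in unit white noise over the unit ball. The last factor equals one for $p=\infty$ and is smaller otherwise, because a density must spend part of $\int|f^{(m)}|^p$ on reaching its height. For $p=1$ the limit is given by a variational formula.

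The second aim is to go beyond the leading term. For $p=2$ and $m\ge2$ we prove that

$$R_n=Dn^{-\phi}-\frac{a_*^2}{n}+o\Big(\frac1n\Big),\qquad a_*=A\Big(\frac{2m-1}{4m}\Big)^{1/(2m+1)}.\tag{1.2}$$

A term $-f(0)^2/n$ is familiar from the variance of a kernel estimate. According to (1.2), this term, taken at the least favorable height, is the entire correction of order $1/n$ for the best of all estimates. Second-order minimax theory, as in Levit [10], usually starts from an explicit first-order efficient estimate. None is available here, so we compare risks directly, to relative accuracy $o(n^{-1/(2m)})$.

## 2. The limit theorem for $W_p^{(m)}(M)$

Write $[f]=\|f^{(m)}\|_p$. When $p=1$ we allow $f^{(m)}$ to be a finite signed measure, with total variation $[f]$. This does not change $R_n$. Indeed, by Lemma 3.1 below only finite sets of densities matter, and mollification approximates these in $\mathscr L_1$ and at $0$ without increasing $[f]$.

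Let $\mathscr E(M)$ be the set of continuous $f\ge0$ with $\int f\le1$ and $[f]\le M$, and let $\mathscr F$ be the set of densities in it. On each unit interval, $\sup f$ and the $\mathscr L_p$ norms of $f,\dots,f^{(m-1)}$ are bounded by a constant times $\int f+[f]$. Hence $A<\infty$, and the compact Sobolev embeddings (Helly's theorem if $p=1$) give the following.

**(C)** Every sequence in $\mathscr E(M)$ has a subsequence converging to a member of $\mathscr E(M)$ uniformly on compact sets, with the derivatives of order less than $m$ converging in $\mathscr L_p$ on compact sets. Along it, the norm of the $m$th derivative over any open set is lower semicontinuous.

The dilation $f\mapsto tf(t\,\cdot)$ multiplies $[f]$ by $t^{s+1}$. Therefore $R_n(M)=M^{2/(s+1)}R_n(1)$, and every nonnegative integrable $f$ with $[f]<\infty$ satisfies

$$\sup f\le A\,([f]/M)^{1/(s+1)}\Big(\int f\Big)^{s/(s+1)}.\tag{2.1}$$

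By (C) and dilation, for each $0<a\le A$ there is a density with $f(0)=a$ and $[f]=M(a/A)^{s+1}$. (The limit furnished by (C) has mass one, by (2.1).)

Next consider the white noise model on the line,

$$dY(x)=g(x)\,dx+v^{1/2}\,dW(x).\tag{2.2}$$

Let $R^W_v(\mathscr H)$ be the minimax mean square error for $g(0)$ over $g\in\mathscr H$. Put $e(x)=x_+^{m-1}/(m-1)!$ and

$$\mathscr G(c,r)=\{g:\ [g]\le r,\ \ g-ce\text{ has compact support}\}.$$

Here $|c|\le r$ if $p=1$, and $c=0$ if $p>1$. Define

$$\kappa(c,r)=R_1^W(\mathscr G(c,r)),\qquad \kappa=\kappa(0,1).$$

A fixed kernel estimate bounds $\kappa(c,r)$ by a constant times $1+r^2$, and a two-point prior shows that $\kappa>0$.

The map $g\mapsto g_h=h^sg(\cdot/h)$ carries $\mathscr G(c,r)$ onto itself. Applying it with $h=v^{1/(2s+1)}$, and also multiplying (2.2) by $t>0$, gives the renormalization identities (compare [5])

$$R_v^W(\mathscr G(c,r))=v^\phi\kappa(c,r),\qquad \kappa(tc,tr)=t^{2-2\phi}\kappa(c,r).\tag{2.3}$$

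For $f\in\mathscr E(M)$ let $c_f$ be the atom of $f^{(m)}$ at $0$, which vanishes if $p>1$. Let

$$r_f=(M^p-[f-c_fe]^p)^{1/p}\quad(p<\infty),\qquad r_f=M\quad(p=\infty).$$

**THEOREM 2.1.** *Let $m\ge1$ be an integer, $1\le p\le\infty$ and $(m,p)\ne(1,1)$. Then*

$$\lim_{n\to\infty}n^\phi R_n=D,\qquad D=D(M)=\sup_{f\in\mathscr E(M)}f(0)^\phi\,\kappa(c_f,r_f).\tag{2.4}$$

The proof is in Section 4. The bounds above show that $0<D<\infty$. Dilation and (2.3) give $D(M)=M^{2/(s+1)}D(1)$.

**COROLLARY.** *If $p>1$, the limit is given by* (1.1).

**PROOF OF COROLLARY.** For $p=\infty$ this is immediate from (2.3). For $p<\infty$, the largest $r_f$ compatible with $f(0)=a$ is $r(a)=M(1-u)^{1/p}$, where $u=(a/A)^{p(s+1)}$. Thus $D=\kappa\max_{0\le a\le A}\psi(a)$, with

$$\psi(a)=a^\phi r(a)^{2-2\phi}=A^\phi M^{2-2\phi}\big[u^{s/(s+1)}(1-u)\big]^{2/(p(2s+1))}.\tag{2.5}$$

The unique maximum is at $u=s/(2s+1)=\phi/2$. ∎

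## 3. Comparison of the sampling, Poisson and white noise problems

This section collects five tools, which are proved in the Appendix. The letter $C$ denotes constants independent of $n$ and of the unknown function.

For a uniformly bounded set $\mathscr S$ of nonnegative, continuous, integrable functions, let $R^P_\nu(\mathscr S)$ be the minimax mean square error for $f(0)$ when a Poisson process of intensity $\nu f$, $f\in\mathscr S$, is observed. In every white noise class that we use, any two drifts differ by a member of $\mathscr L_2$.

**LEMMA 3.1.** *Each of the minimax risks $R_n$, $R^P_\nu(\mathscr S)$ and $R_v^W(\mathscr H)$ is attained, and equals the supremum of the minimax risks over finite subclasses.*

The next lemma rests on the classical correspondence between multiplicative functionals of Poisson and Gaussian processes; see Vershik and Tsilevich [15] and Last and Penrose [9]. Kunisky [8] makes a related comparison for testing.

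**LEMMA 3.2.** *Let $f_1$ be a known continuous function. Let $\chi$ be bounded and measurable, with compact support and $\chi(0)=1$.*

(a) *If $\chi^2f\le\nu v$ for all $f\in\mathscr S$, then*
$$R^P_\nu(\mathscr S)\le R^W_v(\{\chi(f-f_1):f\in\mathscr S\}).$$

(b) *Let $\mathscr S=\{f_1+\chi g:g\in\mathscr H\}$, where the members of $\mathscr H$ are continuous with compact support. If $f\ge\nu v\chi^2$ for all $f\in\mathscr S$, then*
$$R^W_v(\mathscr H)\le R^P_\nu(\mathscr S).$$

We localize by a preliminary estimate, a device also used in [12]. Let $\alpha=\alpha_n\to0$, with $\alpha\ge n^{-1/3}$ for large $n$, and put

$$\delta=(\alpha n)^{-\phi/2}\log n.\tag{3.1}$$

**LEMMA 3.3.** *There is an estimate $\tilde f$, based on $\lfloor\alpha n\rfloor$ observations, such that*
$$P_f\Big(\sup_{|x|\le n}|\tilde f(x)-f(x)|>\delta\Big)=O(n^{-4})$$
*uniformly over $\mathscr F$. In the model (2.2) with $v\le C/(\alpha n)$, there is an estimate $\tilde g$ with the same property and with $E(\tilde g(0)-g(0))^4=O(1)$, uniformly over $[g]\le M$.*

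Call a nonempty finite set $\mathscr S\subset\mathscr F$ a *cluster* if any two of its members differ by at most $2\delta$ on $[-n,n]$. Write

$$\mathscr S^\alpha=\{\lambda f:\ f\in\mathscr S,\ |\lambda-1|\le\alpha\}.$$

The last two lemmas show that knowledge of the total mass is worth $f(0)^2/n$.

**LEMMA 3.4.** *With $\nu=(1-3\alpha)n$ and the supremum taken over all clusters,*
$$R_n\le\sup_{\mathscr S}\Big\{(1+C\alpha)R^P_\nu(\mathscr S^\alpha)-\frac1n\min_{f\in\mathscr S}f(0)^2\Big\}+o(1/n).$$

**LEMMA 3.5.** *Let $\nu=(1+3\alpha)n$. If $|\int f-1|\le\alpha$ and $[f]\le(1+\alpha)M$ for all $f\in\mathscr S$, then, uniformly in $\mathscr S$,*
$$R^P_\nu(\mathscr S)\le(1+C\alpha)R_n+\frac1n\sup_{f\in\mathscr S}f(0)^2+o(1/n).$$

## 4. Convergence of the normalized risk

We now prove Theorem 2.1, taking $\alpha=1/\log n$. Every $f_0\in\mathscr E(M)$ can be written as

$$f_0=Q+ce+\rho,\tag{4.1}$$

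where $c=c_{f_0}$, $Q$ is a polynomial of degree less than $m$, and $\rho^{(j)}(0)=0$ for $j<m$. For $p=1$ this is meaningful because $\rho^{(m)}$ has no atom at $0$. Given a smooth function $\chi$, put

$$\Delta u=(\chi u)^{(m)}-\chi u^{(m)}=\sum_{j=1}^m\binom mj\chi^{(j)}u^{(m-j)}.$$

**LEMMA 4.1.** *Let $\eta>0$. For every sufficiently small $w$ there is a smooth $\chi$ with $0\le\chi\le1$, equal to one near $0$ and to zero for $|x|\ge w$, such that $\|\Delta\rho\|_p\le\eta$.*

**PROOF.** Suppose $p<\infty$, and let $\omega$ be the norm of $\rho^{(m)}$ over $[-w,w]$. Then $\omega\to0$ as $w\to0$. On $[-w,w]$ we have $|\rho^{(m-j)}|\le w^{j-1/p}\omega$ for $1\le j\le m$. A fixed cutoff function dilated to $[-w,w]$ therefore gives $\|\Delta\rho\|_p\le C\omega$.

Suppose $p=\infty$, so that $|\rho^{(m-j)}(x)|\le M|x|^j$. Let $\zeta$ be smooth and nonincreasing, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Take $\chi(x)=\zeta(t\log(|x|/w))$ with $0<t\le1$. Then $|\chi^{(j)}(x)|\le Ct|x|^{-j}$ for $1\le j\le m$. Hence $\|\Delta\rho\|_\infty\le Ct$, and we choose $t$ small. ∎

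*The upper bound.* By Lemma 3.4 it suffices to show that $\limsup n^\phi R_\nu^P(\mathscr S_n^\alpha)\le D$ for every sequence of clusters $\mathscr S_n$. Pass to a subsequence along which the upper limit is a limit and some member of $\mathscr S_n$ converges to an $f_0\in\mathscr E(M)$. Since $\alpha,\delta\to0$, every sequence $f_n\in\mathscr S_n^\alpha$ then converges to $f_0$ in the sense of (C).

Use (4.1), write $r=r_{f_0}$, and fix $0<\eta<1$. Take $\chi$ from Lemma 4.1, with $w$ so small that $f_0<f_0(0)+\eta$ on $[-w,w]$ and, if $p<\infty$,

$$M^p-\int_{|x|>w}|f_0^{(m)}|^p<(r+\eta)^p.$$

For $f\in\mathscr S_n^\alpha$ put $g=ce+\chi(f-Q-ce)$. Because $\chi=1$ near $0$,

$$g^{(m)}=\chi f^{(m)}+\Delta(f-Q-ce).$$

The second term tends to $\Delta\rho$ in $\mathscr L_p$. The norm of the first has upper limit at most $r+\eta$. For $p=\infty$ this is clear, and for $p<\infty$ it follows from $[f]\le(1+\alpha)M$ and lower semicontinuity on $\{|x|>w\}$.

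Thus, for large $n$ and all $f\in\mathscr S_n^\alpha$, we have $g\in\mathscr G(c,r+3\eta)$ and $\chi^2f\le f_0(0)+\eta$. Apply Lemma 3.2(a) with $f_1=Q+ce$. Adding the known drift $ce$ does not alter a white noise risk, so (2.3) gives

$$\nu^\phi R^P_\nu(\mathscr S_n^\alpha)\le(f_0(0)+\eta)^\phi\kappa(c,r+3\eta)\le D(M+3\eta)+C\eta^\phi.$$

The last step uses the fact that raising $M$ by $3\eta$ raises $r_{f_0}$ by at least $3\eta$. Letting $\eta\to0$ proves the upper bound.

*The lower bound.* Take $f_0\in\mathscr E(M)$ with $f_0(0)>0$ and $\int f_0<1$. Such functions suffice for the supremum in (2.4), since $r_{tf}\ge tr_f$ for $0<t<1$ and (2.3) applies.

Use (4.1), write $r=r_{f_0}$, and fix $0<\eta<f_0(0)$. Take $\chi$ from Lemma 4.1, with $w$ so small that $f_0-\chi\rho$ is nonnegative and has integral less than one. Supply the missing mass by a smooth $\beta\ge0$, spread so widely that $[\beta]\le\eta$. The density $f_1=f_0-\chi\rho+\beta$ satisfies $f_1(0)\ge f_0(0)$.

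Fix a finite set $\mathscr G_0\subset\mathscr G(c,r)$, and put

$$\nu=(1+3\alpha)n,\qquad v=(f_0(0)-\eta)/\nu,\qquad h=v^{1/(2s+1)}.$$

For $g\in\mathscr G_0$ let $f_g=f_1+g_h-ce$. The functions $g_h-ce$ are $O(h^s)$ and vanish outside an interval $J$ about $0$ of length $O(h)$. Hence, for large $n$, we have $f_g\ge0$ everywhere, $f_g\ge\nu v$ on $J$, and $|\int f_g-1|\le\alpha$. Moreover,

$$f_g^{(m)}=g_h^{(m)}+(1-\chi)\rho^{(m)}-\Delta\rho+\beta^{(m)}.$$

The first two terms have disjoint supports for large $n$. By the definition of $r$, it follows that $[f_g]\le M+2\eta$.

Apply Lemma 3.2(b), with the indicator of $J$ as multiplier, and then Lemma 3.5, with $M+2\eta$ in place of $M$. The result is

$$v^\phi R^W_1(\mathscr G_0)\le(1+o(1))R_n(M+2\eta)+O(1/n).$$

Multiply by $n^\phi$, let $n\to\infty$, and take the supremum over $\mathscr G_0$ by Lemma 3.1. Since $R_n(M+2\eta)=(1+2\eta/M)^{2/(s+1)}R_n$, letting $\eta\to0$ yields

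$$\liminf n^\phi R_n\ge f_0(0)^\phi\kappa(c,r).$$

This completes the proof of Theorem 2.1.

## 5. The second-order term for $p=2$

Let $p=2$ and $m\ge2$, so that $\phi=1-1/(2m)$. The maximizer of (2.5) is the number $a_*$ in (1.2). Write $r_*=r(a_*)$ and choose

$$\alpha=n^{-1/(2m)}/\log n.$$

By (3.1), $\delta^{2/m}$ equals $n^{-\phi^2/m}$ times a power of $\log n$. Since $\phi^2\ge9/16>1/2$,

$$\delta\le\delta^{2/m}=o(\alpha),\qquad \alpha n^{-\phi}=o(1/n).\tag{5.1}$$

Relative errors of order $\alpha$ in the risk are therefore negligible. Two facts let us localize to this accuracy.

The first is the projection inequality. If $f_1$ minimizes $[\,\cdot\,]$ over a convex set containing $f$, then $\int f_1^{(m)}(f-f_1)^{(m)}\ge0$, and so

$$[f-f_1]^2\le[f]^2-[f_1]^2.\tag{5.2}$$

The second is that cutting off a small function costs very little smoothness.

**LEMMA 5.1.** *Let $\chi$ be smooth and supported in a compact interval $I$, with $0\le\chi\le1$. If $[g]\le M$ and $|g|\le2\delta\le1$ on $I$, then*
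$$[\chi g]^2\le[g]^2+C\delta^{2/m},$$
*where $C$ depends only on $\chi$, $I$, $m$ and $M$.*

**PROOF.** The standard interpolation inequality in $\mathscr L_2(I)$ gives, for $j<m$,

$$\|g^{(j)}\|\le C\big(\|g\|^{1-j/m}\|g^{(m)}\|^{j/m}+\|g\|\big)\le C\delta^{1-j/m}.$$

Thus $(\chi g)^{(m)}=\chi g^{(m)}+m\chi'g^{(m-1)}+z$, where $\|z\|_2\le C\delta^{2/m}$ and the middle term has norm at most $C\delta^{1/m}$. Now square and integrate. The first term contributes at most $[g]^2$. Integration by parts gives

$$2m\int\chi\chi'g^{(m)}g^{(m-1)}=-m\int(\chi\chi')'(g^{(m-1)})^2=O(\delta^{2/m}).$$

All remaining terms are $O(\delta^{2/m})$ by the Cauchy–Schwarz inequality. ∎

*The upper bound.* Fix $0<w<\min(a_*,A-a_*)$. Fix a smooth $\chi$ supported in $[-w,w]$, with $0\le\chi\le1$ and $\chi(0)=1$. The constants $C$ may now depend on $w$.

Given a cluster $\mathscr S$, let $f_1$ minimize $[\,\cdot\,]$ over its convex hull, and put $a=\max_{|x|\le w}f_1(x)$. Since $f_1\in\mathscr F$, inequality (2.1) gives $[f_1]^2\ge M^2-r(a)^2$. By (5.2), every $f\in\mathscr S$ has $[f-f_1]\le r(a)$. Also $|f-f_1|\le2\delta$ on $[-w,w]$, and $[\chi f]\le C$.

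For $|\lambda-1|\le\alpha$, Lemma 5.1 and (5.1) now give

$$[\chi(\lambda f-f_1)]^2\le r(a)^2+C\alpha,\qquad \chi^2\lambda f\le a+C\alpha.$$

By Lemma 3.2(a) and (2.3), the expression in braces in Lemma 3.4 is at most

$$(1+C\alpha)\,\kappa n^{-\phi}(a+C\alpha)^\phi(r(a)^2+C\alpha)^{1-\phi}-\frac1n\min_{f\in\mathscr S}f(0)^2.\tag{5.3}$$

Suppose first that $|a-a_*|>w$. Since $\psi$ has a unique maximum, (5.3) is at most $(D-d)n^{-\phi}$ for large $n$, where $d>0$ does not depend on the cluster. This is eventually smaller than $Dn^{-\phi}-a_*^2/n$.

Suppose next that $|a-a_*|\le w$. Then $a$ and $r(a)$ are bounded away from zero, so the first term of (5.3) is at most $(1+C\alpha)Dn^{-\phi}$. Because $m\ge2$, the members of $\mathscr F$ have a common Lipschitz constant $L$. Thus $f(0)\ge a_*-(L+1)w-2\delta$ for all $f\in\mathscr S$.

Lemma 3.4 and (5.1) show that

$$\limsup n(R_n-Dn^{-\phi})\le-\big(a_*-(L+1)w\big)_+^2.$$

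Letting $w\to0$, we obtain

$$R_n\le Dn^{-\phi}-a_*^2/n+o(1/n).\tag{5.4}$$

*The lower bound.* Let $f_*$ be a density with $f_*(0)=a_*$ and $[f_*]^2=M^2-r_*^2$. It gives equality in (2.1) and has its maximum at $0$. Choose $I=[-w,w]$ on which $f_*\ge a_*/2$.

If $g$ is supported in $I$ and $[g]<\infty$, then $f_*+tg\ge0$ for small $|t|$. Apply (2.1) to the value of this function at $0$, take logarithms, and differentiate at $t=0$. Since equality holds at $t=0$,

$$\int f_*^{(m)}g^{(m)}=[f_*]^2\Big(\frac{s+1}{a_*}\,g(0)-s\int g\Big).\tag{5.5}$$

So in the interior of $I$, $f_*^{(2m)}$ is a constant plus a point mass. It follows that $f_*$ has $2m-2\ge2$ continuous derivatives there, and $f_*'(0)=0$. After shrinking $I$, there is $B>0$ with $Bw^2\le1/2$ and $f_*(x)\ge a_*(1-Bx^2)$ on $I$.

Take $\chi(x)=\zeta(x)e^{-Bx^2}$, where $\zeta$ is smooth and supported in $I$, with $0\le\zeta\le1$ and $\zeta(0)=1$. Since $e^{-2t}\le1-t$ for $0\le t\le1/2$,

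$$a_*\chi^2\le f_*\quad\text{everywhere.}\tag{5.6}$$

Define

$$\mathscr H=\{g\in\mathscr G(0,r_*):\ |g|\le2\delta\text{ on }I\},\qquad \mathscr S=\{f_*+\chi g:\ g\in\mathscr H\}.$$

By (5.5) and Lemma 5.1, each $f\in\mathscr S$ satisfies

$$[f]^2\le[f_*]^2+C\delta+r_*^2+C\delta^{2/m}=M^2+o(\alpha).$$

For large $n$ it also satisfies $f\ge(1-\alpha)f_*$, $|\int f-1|\le\alpha$ and $|f(0)-a_*|\le2\delta$. Put $\nu=(1+3\alpha)n$ and $v=(1-\alpha)a_*/\nu$. By (5.6), $f\ge\nu v\chi^2$. Lemmas 3.2(b) and 3.5, together with $\alpha R_n=o(1/n)$, yield

$$R^W_v(\mathscr H)\le R_n+a_*^2/n+o(1/n).\tag{5.7}$$

It remains to remove the restriction $|g|\le2\delta$. We claim that, with $v_0=(1-\alpha)v$,

$$R^W_{v_0}(\mathscr G(0,r_*))\le R^W_v(\mathscr H)+O(n^{-2}).\tag{5.8}$$

Let $Y$ follow (2.2) with variance $v_0$ and with $g$ in a finite set $\mathscr G_0\subset\mathscr G(0,r_*)$. Using an independent Brownian motion $W'$, form

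$$Y_1=Y+\Big(\frac{v_0(1-\alpha)}{\alpha}\Big)^{1/2}W',\qquad Y_2=Y-\Big(\frac{v_0\alpha}{1-\alpha}\Big)^{1/2}W'.$$

These are independent observations of $g$, with noise variances $v_0/\alpha$ and $v$.

Compute $\tilde g$ of Lemma 3.3 from $Y_1$, and retain the members of $\mathscr G_0$ within $\delta$ of $\tilde g$ on $I$. Let $g_1$ minimize $[\,\cdot\,]$ over their convex hull. Let $T$ be minimax for $\mathscr H$, truncated so that $|T|\le2\delta$. Estimate $g(0)$ by $g_1(0)$ plus the value of $T$ at the observation $dY_2-g_1\,dx$. If no member is retained, use $\tilde g(0)$.

When the true $g$ is retained, (5.2) shows that $g-g_1\in\mathscr H$. The risk conditional on $Y_1$ is then at most $R_v^W(\mathscr H)$. The contrary event has probability $O(n^{-4})$, and the estimate always lies within $3\delta$ of $\tilde g(0)$. By the Cauchy–Schwarz inequality this event contributes $O(n^{-2})$, uniformly in $\mathscr G_0$. Lemma 3.1 now gives (5.8).

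By (2.3), the left side of (5.8) equals $\kappa v_0^\phi r_*^{2-2\phi}=(1+O(\alpha))Dn^{-\phi}$. Thus (5.7) and (5.8) give the reverse of (5.4), and we have proved

**THEOREM 5.1.** *Let $p=2$ and let $m\ge2$ be an integer. Then, with $D$ given by* (1.1),

$$R_n=Dn^{-(2m-1)/(2m)}-\Big(\frac{2m-1}{4m}\Big)^{2/(2m+1)}\frac{A^2}{n}+o\Big(\frac1n\Big).$$

## 6. The case $m=p=2$

Here $A$ can be computed. The function $q(x)=(1-|x|)_+^3(1+3|x|)$ has $q(0)=1$, $\int q=4/5$ and $[q]^2=192/5$. Its fourth derivative consists of the constant $-72$ on $[-1,1]$, an atom $96$ at $0$, and atoms $24$ at $\pm1$. Hence, for $f\ge0$,

$$[q][f]\ge\int q''f''\ge96f(0)-72\int f.$$

If $f(0)=1$ and $\int f=4/5$, this says that $[f]\ge[q]$. Any $f$ with $f(0)>0$ can be so normalized by multiplication and dilation. Thus $q$ gives equality in (2.1), and

$$A^5=\frac{625}{12288}M^2,\qquad a_*=\frac{5^{4/5}}{8}M^{2/5}.$$

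Substitution in Theorem 5.1 gives

**THEOREM 6.1.** *Over all densities with $\int(f'')^2\le M^2$,*

$$R_n=M^{4/5}\Big(\frac{5^{17/20}}{8}\,\kappa_{2,2}\,n^{-3/4}-\frac{5^{8/5}}{64}\,n^{-1}+o(n^{-1})\Big).$$

## 7. Concluding remark

The constant $\kappa$ is the value of a problem involving neither $n$ nor $M$, but we have no closed form for it. Our estimates use a minimax rule for that problem and are not offered as practical procedures.

For $p=2$, the Fourier transform shows that the best linear rule in that problem has maximum risk

$$\kappa_L=\frac1{2\pi}\int\frac{d\omega}{1+\omega^{2m}}=\frac{1}{2m\sin(\pi/(2m))}.$$

For a linear functional on a convex class in white noise, the minimax affine risk is at most $5/4$ times the minimax risk [3]. Hence $0.8\,\kappa_L\le\kappa\le\kappa_L$.

The second-order argument uses $p=2$ in (5.2) and $m\ge2$ in (5.1), among other places. We make no claim about the second term in the remaining cases.

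## APPENDIX

Randomized estimates are used freely, since averaging over the randomization does not increase a mean square error.

**PROOF OF LEMMA 3.1.** Let $t$ be the supremum over finite subclasses, which we may assume finite. Each experiment is dominated by a probability measure $P_0$. In the sampling and Poisson problems the target is bounded, so we restrict to estimates with the same bound. In white noise we take $P_0$ to be the law under one member of the class, and restrict to estimates with risk at most $t+1$ there.

In all cases these estimates form a weakly compact subset of $\mathscr L_2(P_0)$. Those with risk at most $t+1/j$ at a given parameter form a convex set. It is closed by Fatou's lemma, and hence weakly closed. As $j$ and the parameter vary, these sets have the finite intersection property. A member of their intersection has maximum risk at most $t$. ∎

**PROOF OF LEMMA 3.2.** By Lemma 3.1 we may assume the classes finite. Let $X_j$ be the Poisson points. For bounded measurable $u$ with compact support, put

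$$U_u=\prod_j\big(1+u(X_j)/\nu\big),\qquad V_u=\exp\Big(\int u\,dY-\frac v2\int u^2\Big).$$

Then $EU_u=e^{\int uf}$ and $EV_u=e^{\int ug}$, while

$$\frac{EU_{u_1}U_{u_2}}{EU_{u_1}EU_{u_2}}=e^{\int u_1u_2f/\nu},\qquad \frac{EV_{u_1}V_{u_2}}{EV_{u_1}EV_{u_2}}=e^{v\int u_1u_2}.\tag{A.1}$$

Each family spans a dense subspace of $\mathscr L_2$ of the sum of the finitely many laws in its experiment. Indeed, a function orthogonal to the family defines a finite signed measure with vanishing Laplace functional, and so is zero. It is therefore enough to match each estimate $T$ in the span by an estimate $T'$ in the other experiment.

For (a), take

$$T=\sum t_iV_{u_i},\qquad T'=\sum t_ie^{-\int\chi u_if_1}U_{\chi u_i},$$

and put $\Gamma_{ij}=v\int u_iu_j$ and $\Gamma'_{ij}=\int u_iu_j\chi^2f/\nu$. For (b), take

$$T=\sum t_iU_{u_i},\qquad T'=\sum t_ie^{\int u_if_1}V_{\chi u_i},$$

and put $\Gamma_{ij}=\int u_iu_jf/\nu$ and $\Gamma'_{ij}=v\int u_iu_j\chi^2$.

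In both cases the $i$th terms of $T$ and $T'$ have the same mean $z_i$, and the matrices $\Gamma'$ and $\Gamma-\Gamma'$ are nonnegative definite. By (A.1),

$$ET^2-ET'^2=\sum_{i,j}z_iz_j\,e^{\Gamma'_{ij}}\big(e^{\Gamma_{ij}-\Gamma'_{ij}}-1\big).$$

This is nonnegative, as one sees by expanding the exponentials and using Schur's theorem on entrywise products. So at every parameter $T'$ has the same mean as $T$ and no larger variance. The two targets differ by the known number $f_1(0)$, and the lemma follows. ∎

**PROOF OF LEMMA 3.3.** Use a smooth kernel with compact support, integral one and vanishing moments of orders $1,\dots,m-1$. Take the bandwidth $b=(\alpha n)^{-1/(2s+1)}$, so that $\delta=b^s\log n$.

In either model, Taylor's formula and Hölder's inequality bound the bias by $Cb^s$, as in [16, (4.4a)]. The centered estimate $\xi(x)$ has variance at most $C/(\alpha nb)=Cb^{2s}$. Bernstein's inequality, or the normal tail bound, gives

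$$P(|\xi(x)|>\delta/3)\le2\exp(-C^{-1}\log^2n).$$

Also $E\int_{-n}^n(\xi')^2\le n^C$. Outside an event of probability $n^{-4}$, therefore, $\xi$ satisfies a Hölder condition of order $1/2$ on $[-n,n]$ with constant polynomial in $n$. A union bound over a grid with polynomially many points proves the uniform bound. The fourth moment bound holds because $\tilde g(0)-g(0)$ is normal with bounded mean and variance. ∎

**PROOF OF LEMMA 3.4.** By Lemma 3.1 it suffices to treat a finite $\mathscr F_0\subset\mathscr F$, with error terms not depending on it. Compute $\tilde f$ from the first $\lfloor\alpha n\rfloor$ observations. Let $\mathscr S$ consist of the members of $\mathscr F_0$ within $\delta$ of $\tilde f$ on $[-n,n]$. If $\mathscr S$ is empty, estimate by zero.

Except with probability $O(n^{-4})$, $\mathscr S$ is a cluster containing the true $f$. Our estimate will be bounded, so we condition on the preliminary observations and assume that this is so. Let $T$ be minimax for the Poisson problem over $\mathscr S^\alpha$, with values in $[0,2A]$.

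Draw $\lambda$ from the gamma distribution with shape and rate $k=n^{3/4}$. Given $\lambda$, draw $N$ from the Poisson distribution with mean $\nu\lambda$. Imagine the unused observations continued to an infinite sequence, and apply $T$ to the first $N$ of them. Given $\lambda$, these form a Poisson process of intensity $\nu\lambda f$.

Since $k\alpha^2\ge n^{1/12}$, Chernoff bounds show that the events $|\lambda-1|>\alpha$ and $|N/\nu-1|>2\alpha$ have probabilities smaller than any power of $1/n$. Consequently

$$E(T-\lambda f(0))^2\le R^P_\nu(\mathscr S^\alpha)+O(n^{-2}).$$

The conditional mean of $\lambda$, given $N$ and the observations, is $\hat\lambda=(k+N)/(k+\nu)$. It satisfies $E(\lambda-\hat\lambda)^2=1/(k+\nu)$. By orthogonality,

$$E(T-\lambda f(0))^2=E(T-\hat\lambda f(0))^2+\frac{f(0)^2}{k+\nu}.$$

When $|N/\nu-1|\le2\alpha$ we have $N\le(1-\alpha)n$, so enough observations are available, and $\hat\lambda\ge1-2\alpha$. Estimate $f(0)$ by $T/\hat\lambda$ on this event and by zero otherwise. The risk is at most

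$$(1-2\alpha)^{-2}\Big(R^P_\nu(\mathscr S^\alpha)-\frac{f(0)^2}{k+\nu}\Big)+O(n^{-2}).$$

Since $(k+\nu)/n\to1$, the lemma follows. ∎

**PROOF OF LEMMA 3.5.** Write $f=\lambda q$ with $\lambda=\int f$. Then $q$ is a density with $[q]\le M'=M(1+\alpha)/(1-\alpha)$. Let $T$ be a minimax estimate for $n$ observations and radius $M'$, truncated to the range of the target. Its risk is at most $R_n(M')\le(1+C\alpha)R_n$, which tends to zero by Lemma 3.3.

List the Poisson points in random order. They may be regarded as the first $N$ terms of an infinite sample from $q$, where $N$ is an independent Poisson variable with mean $\nu\lambda$. With $T$ applied to the first $n$ terms, independence gives

$$E\Big(\frac N\nu T-f(0)\Big)^2=\lambda^2E(T-q(0))^2+\frac\lambda\nu ET^2\le(1+C\alpha)R_n+\frac{f(0)^2+o(1)}{n}.$$

For large $n$ we have $\nu\lambda\ge(1+\alpha)n$, so that $P(N<n)=O(n^{-2})$. Replacing $NT/\nu$ by zero when $N<n$ gives an estimate based on the Poisson process alone, at an extra cost of $O(n^{-2})$. ∎
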